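# Continuous-time stochastic approximation in infinite dimensions: convergence in interpolation and energy norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Lyapunov theorem of Seidler and Žák gives almost sure convergence of a continuous-time Robbins–Monro procedure in the middle space $H$ of a Gelfand triple $B\subseteq H\subseteq B^*$. We strengthen its conclusion. If the drift is coercive with the usual growth, the noise is bounded in Hilbert–Schmidt norm on bounded subsets of $H$, and the gain is bounded, then convergence holds in the interpolation space $(H,B)_{\theta,1}$ for some $\theta>0$. If, in addition, the principal part of the drift is the negative gradient of a convex functional, it holds for every $\theta<1$. If the functional is also uniformly convex and the noise satisfies a logarithmic Dini condition, it holds in the norm of $B$. Linear examples show that the bound on the gain and the gradient structure cannot be omitted, and that the summability in the Dini condition cannot be relaxed. The results apply to $p$-Laplace and porous medium equations.

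**Keywords:** stochastic approximation; variational solutions; energy norm; real interpolation.

**AMS MSC 2010:** 60H15; 62L20.

## 1 Introduction

### 1.1

The Robbins–Monro method locates a root $x_0$ of an operator $R$ from noisy evaluations of $R$. Its continuous-time form, studied by Nevel'son and Khas'minskiĭ [NKh], is the equation
$$\mathrm dX=\alpha(t)\big(R(X)\,\mathrm dt+\sigma(t,X)\,\mathrm dW\big)\tag{1.1}$$
with a positive gain $\alpha\in L^2(\mathbb R_{\ge0})\setminus L^1(\mathbb R_{\ge0})$. Seidler and Žák [SZ] let $R$ map $B$ to $B^*$, where $B\subseteq H\subseteq B^*$ is a Gelfand triple. Their main theorem, recalled below as Theorem 1.1, derives the almost sure convergence $\|X_t-x_0\|_H\to0$ from the existence of a Lyapunov function.

For elliptic problems the norm of $H$ is rather weak. The root of a $p$-Laplace equation lies in $W_0^{1,p}$, but convergence is obtained only in $L^2$. For the porous medium operator it is obtained only in $W^{-1,2}$. Neither the energy nor the residual $R(X_t)$ is controlled. The norm of $B$ cannot simply be used as a Lyapunov function, since the noise takes values only in $H$. Nor can one interpolate with a bound in $B$, since $X_t$ may leave $B$ at arbitrarily late times (Example 3.3).

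This note determines how far the conclusion can be improved. Suppose that the drift satisfies the coercivity and growth conditions of the variational theory, that $\sigma$ has linear growth in $H$ uniformly in time, and that the gain is bounded. Theorem 2.1 then upgrades almost sure convergence in $H$ to almost sure convergence

- in $(H,B)_{\theta,1}$ for some $\theta>0$, with no monotonicity or symmetry of the drift;
- in $(H,B)_{\theta,1}$ for every $\theta<1$, if the drift is the negative gradient of a convex functional up to lower-order terms;
- in $B$ itself, if moreover the functional is uniformly convex and the noise satisfies a Dini condition.

As a typical case, take $\Delta_pu=F$ in a bounded smooth domain of $\mathbb R^d$, with $p>2$ and a bounded gain. Under the remaining assumptions of [SZ], the procedure converges in $W^{r,p}$ for every $r<1$, hence uniformly if $p>d$. For constant $\sigma$ it converges in $W_0^{1,p}$ as soon as $\sum_k\|\sigma^*e_k\|^2\log k<\infty$, where $e_k$ are the Dirichlet eigenfunctions.

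Later work on stochastic approximation has treated Lévy noise in finite dimensions [ST], the balance between step sizes and moments of the noise [NNM], and recursions in Banach spaces [KaR]. Convergence of objective values for convex functions with Lipschitz gradient is studied in [MFA]. In these works the errors take values in the space in which convergence is measured.

The closest results come from the regularity theory of stochastic evolution equations. For linear and semilinear equations, stochastic maximal regularity [NVW] yields paths in spaces close to $B$, so the semilinear case of our second assertion is to be expected. Continuity of diagonal Ornstein–Uhlenbeck processes is studied in [IM]. For linear coercive equations with a symmetry condition, Bechtel and Veraar [BV] obtain a small gain of path regularity. They allow noise of the highest order, which we do not. For nonlinear gradient equations, Gess [Ge] estimates the energy by the Itô formula, with noise taking values in the energy space. To our knowledge, the assertions above are new for quasilinear equations with noise that is not $B$-valued.

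The proof uses several known ideas. One is Widman's hole-filling argument [Wi]. Another is comparison with deterministic orbits, as in the ODE method [Be], which we combine with Brezis's smoothing estimate [Br]. Our recursion over shrinking time windows resembles the last-iterate analysis of stochastic subgradient descent, where a similar logarithm occurs [ShZ, HLPR]. The errors in this recursion are summed by a first-moment bound of the kind used for time-inhomogeneous branching random walks [FZ].

The next two subsections fix notation and recall the theorem of [SZ]. Section 2 contains the main theorem and its proof. Applications and counterexamples are in Section 3.

### 1.2

Let $H$ and $K$ be real separable Hilbert spaces, and let $B$ be a reflexive Banach space embedded continuously and densely in $H$. We write $\|\cdot\|$ for the norm of $H$, and $\langle\cdot,\cdot\rangle$ both for its scalar product and for the pairing of $B^*$ with $B$. The space of Hilbert–Schmidt operators from $K$ to $H$ is denoted by $\mathscr L_2$.

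For $x\in H$, $\tau>0$ and $\theta\in(0,1)$ put
$$\mathcal K(\tau,x)=\inf_{y\in B}\big(\|x-y\|+\tau\|y\|_B\big),\qquad \|x\|_\theta=\sum_{n\ge0}2^{n\theta}\mathcal K(2^{-n},x).$$
Then $H_\theta=\{x:\|x\|_\theta<\infty\}$ is the real interpolation space $(H,B)_{\theta,1}$. It embeds continuously in every Banach space $\mathcal Y$ with $B\subseteq\mathcal Y\subseteq H$ (continuously) for which
$$\|y\|_{\mathcal Y}\le C\|y\|^{1-\theta}\|y\|_B^\theta,\qquad y\in B;\tag{1.2}$$
see [BL, §3.5].

### 1.3

Let $f:\mathbb R_{\ge0}\times B\to B^*$ and $\sigma:\mathbb R_{\ge0}\times B\to\mathscr L_2$ be Borel maps, and let $\mu$ be a Borel probability measure on $H$. Consider
$$\mathrm dX=f(t,X)\,\mathrm dt+\sigma(t,X)\,\mathrm dW,\qquad X_0\sim\mu,\tag{1.3}$$
where $W$ is a cylindrical Wiener process on $K$ and the filtration $(\mathscr F_t)$ satisfies the usual conditions.

As in [SZ], a *solution* is a progressively measurable process $X$ that agrees $\mathrm dt\otimes\boldsymbol P$-almost everywhere with a progressively measurable $B$-valued process $\tilde X$ and satisfies (1.3) as an integral equation in $B^*$. For some $q\in(1,\infty)$, the function
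$$\|\tilde X\|_B^q+\|f(\cdot,\tilde X)\|_{B^*}^{q/(q-1)}+\|\sigma(\cdot,\tilde X)\|_{\mathscr L_2}^2$$
is required to be almost surely locally integrable. We omit the tilde inside integrals.

If $\mathrm du=v\,\mathrm dt+\Sigma\,\mathrm dW$ with $u_0\in H$, and $u,v,\Sigma$ have these measurability and integrability properties, then $u$ has continuous paths in $H$ and
$$\mathrm d\|u\|^2=\big(2\langle v,u\rangle+\|\Sigma\|_{\mathscr L_2}^2\big)\,\mathrm dt+2\langle u,\Sigma\,\mathrm dW\rangle;\tag{1.4}$$
see [KR, Theorem 2.17] or [LR, Theorem 4.2.5].

Throughout, $\alpha$ and $\gamma$ are strictly positive Borel functions on $\mathbb R_{\ge0}$ with $\alpha\in L^1_{\rm loc}\setminus L^1$ and $\gamma\in L^1$.

The Lyapunov functions of [SZ] form the class $\mathfrak K$ of functions $V(t,x)=\psi(t,\phi(x))$. Here $\psi\in C^{1,2}$, and $\phi\in C^1(H)$ is twice Gâteaux differentiable with the following properties: $\phi$, $D\phi$ and $D^2\phi$ are bounded on bounded sets; $D^2\phi$ is continuous into $(\mathscr L(H),\text{weak}^*)$; and $D\phi$ maps $B$ to $B$, norm-to-weak continuously and with at most linear growth. For $V\in\mathfrak K$ put
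$$LV=\partial_tV+\langle f,D_xV\rangle+\tfrac12\operatorname{Tr}(D_x^2V\,\sigma\sigma^*).$$

**Theorem 1.1** ([SZ, Theorem 2.1]). *Let $B$ and $B^*$ be uniformly convex. Let $x_0\in H$, $V\in\mathfrak K$ and a Borel function $\varphi\ge0$ on $\mathbb R_{\ge0}\times H$ satisfy $V(0,\cdot)\in L^1(\mu)$,*
$$\lim_{x\to x_0}\sup_{t\ge0}V(t,x)=0,\qquad \inf_{t\ge0}\ \inf_{\|x-x_0\|\ge\varepsilon}(V\wedge\varphi)(t,x)>0\quad(\varepsilon>0),$$
*and $LV\le-\alpha\varphi+\gamma(1+V)$ on $\mathbb R_{\ge0}\times B$. Then every solution of* (1.3) *satisfies*
$$\lim_{t\to\infty}\|X_t-x_0\|=0\quad\text{almost surely.}\tag{1.5}$$

## 2 Main results

Nothing in Theorem 1.1 makes the drift dissipate the norm of $B$, so a stronger conclusion requires a further hypothesis. We use the following three.

**(S)** *There are $p\in(1,\infty)$ and constants $C_\rho\ge1$, $\rho>0$, such that for $t\ge0$ and $x\in B$ with $\|x\|\le\rho$,*
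$$\langle f(t,x),x\rangle\le\alpha(t)\big(C_\rho-C_\rho^{-1}\|x\|_B^p\big),\qquad\|f(t,x)\|_{B^*}\le C_\rho\,\alpha(t)\big(1+\|x\|_B^{p-1}\big),\tag{2.1}$$
$$\|\sigma(t,x)\|_{\mathscr L_2}^2\le C_\rho\,(\alpha\wedge\gamma)(t).\tag{2.2}$$

**(G)** *The drift has the form $f(t,x)=\alpha(t)\big(-D\Phi(x)+G(t,x)\big)$. The function $\Phi:B\to\mathbb R$ is convex and Gâteaux differentiable, with*
$$c\|x\|_B^p-C\le\Phi(x)\le C(1+\|x\|_B^p)$$
*for some $c,C>0$. The Borel map $G$ takes values in $H$, and $\|G(t,x)\|^2\le C_\rho(1+\|x\|_B^p)$ whenever $\|x\|\le\rho$.*

**(D)** *There are operators $\Pi_n\in\mathscr L(H,B)$, $n\ge1$, whose norms grow at most exponentially, a positive nonincreasing sequence $(\omega_n)$ with $\sum_n\omega_n<\infty$, and $\theta_1\in(0,1)$ such that*
$$\|(\mathrm{Id}-\Pi_n)\sigma(t,x)\|_{\mathscr L_2}^2\le C_\rho\,\omega_n\,(\alpha\wedge\gamma)(t)\tag{2.3}$$
*for all $n$, all $t\ge0$ and all $x\in B$ with $\|x\|_{\theta_1}\le\rho$.*

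**Theorem 2.1.** *Assume* (S) *and let $X$ be a solution of* (1.3). *Suppose that the hypotheses of Theorem 1.1 hold or, more generally, that* (1.5) *holds. Then $x_0\in B$, and the following are true almost surely.*

(i) *There is $\theta_0>0$, depending only on $p$ and $C_{\|x_0\|+1}$, such that*
$$\lim_{t\to\infty}\|X_t-x_0\|_\theta=0\qquad\text{for all }\theta<\theta_0.$$

(ii) *Under* (G), *there are finite random variables $t_0$ and $Q$ such that*
$$\mathcal K(\tau,X_t-x_0)\le Q\,\tau\log^{1/p}(2/\tau),\qquad t\ge t_0,\quad 0<\tau\le1.\tag{2.4}$$
*Consequently $\|X_t-x_0\|_\theta\to0$ for all $\theta<1$.*

(iii) *Under* (G) *and* (D), *$X_t\in B$ for all sufficiently large $t$, $\Phi(X_t)\to\Phi(x_0)$, and $X_t\to x_0$ weakly in $B$. If $\Phi$ is uniformly convex on bounded subsets of $B$, then*
$$\lim_{t\to\infty}\|X_t-x_0\|_B=0.$$

**Remark 2.2.** Rates in $H$ carry over. Put $\varepsilon_t=\|X_t-x_0\|$, split the series defining $\|\cdot\|_\theta$ at $2^{-n}=\varepsilon_t$, and use (2.4). For large $t$ this gives
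$$\|X_t-x_0\|_\theta\le Q_\theta\,\varepsilon_t^{1-\theta}\log^{1/p}(2/\varepsilon_t)$$
with a finite random variable $Q_\theta$.

The proof rests on a lemma that controls stochastic integrals on all dyadic time windows at once. Put $h_n=2^{-n}$. For $n\ge1$, let $\mathscr I_n$ be the family of closed intervals in $\mathbb R_{\ge0}$ with endpoints in $h_{n+1}\mathbb Z$ and length $h_n/2$ or $h_n$. An interval is always considered together with its level $n$. A *chain* is a sequence $I_m,\dots,I_N$ with $1\le m\le N$ and $I_n\in\mathscr I_n$, in which each interval begins where the preceding one ends. A single interval is a chain.

**Lemma 2.3.** *Let $\beta:\mathbb R_{\ge0}\to(0,1]$ be integrable. For each $n$ and each $I=[s,s']\in\mathscr I_n$, let $w^I$ be a continuous adapted $H$-valued process on $I$, and let $\Sigma^I$ be a progressively measurable $\mathscr L_2$-valued process on $I$ with square integrable paths. Then there are random variables $\zeta_I\ge0$ and $Q<\infty$ such that, almost surely,*
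$$\Big|\int_s^t\langle w^I,\Sigma^I\mathrm dW\rangle\Big|\le2(h_n\zeta_I)^{1/2}\sup_{[s,t]}\|w^I\|,\qquad t\in I,\tag{2.5}$$
*for every $I$ on which $\|\Sigma^I\|_{\mathscr L_2}^2\le\beta$ almost everywhere, and*
$$\sum_{n=m}^N\zeta_{I_n}\le QN\qquad\text{for every chain }I_m,\dots,I_N.\tag{2.6}$$

*Proof.* Stochastic integrals are local. We may therefore multiply $\Sigma^I$ by the indicator of $\{\|\Sigma^I\|_{\mathscr L_2}^2\le\beta\}$ and assume that this bound always holds. With the convention $0/0=0$, put
$$w_t^*=\sup_{[s,t]}\|w^I\|,\qquad\eta_t=\int_s^t\langle w^I/w^*,\Sigma^I\mathrm dW\rangle,\qquad\zeta_I=h_n^{-1}\sup_I\eta^2.$$
The integral in (2.5) equals $\int_s^tw^*\mathrm d\eta=w^*_t\eta_t-\int_s^t\eta\,\mathrm dw^*$, which proves (2.5).

The quadratic variation of $\eta$ is at most $b_I=\int_I\beta\le h_n$. By the exponential martingale inequality,
$$\boldsymbol P\Big(\sup_I\eta^2>b_Ix\,\Big|\,\mathscr F_s\Big)\le2e^{-x/2},\qquad\text{so}\qquad\boldsymbol E\Big[\exp\Big(\frac{\sup_I\eta^2}{4b_I}\Big)\Big|\,\mathscr F_s\Big]\le3.$$
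Convexity of the exponential gives $\boldsymbol E[e^{\zeta_I/4}\mid\mathscr F_s]\le1+2b_I/h_n$.

A chain starting in $[k,k+1)$ is contained in $[k,k+2]$. Successive conditioning along it yields
$$\boldsymbol E\exp\Big(\tfrac14\sum_{n=m}^N\zeta_{I_n}\Big)-1\le\prod_{n=m}^N\Big(1+\frac{2b_{I_n}}{h_n}\Big)-1\le2\cdot6^N\int_k^{k+2}\beta.$$
At most $N2^{N+2}$ chains start in $[k,k+1)$ and end at level $N$. Since $\beta$ is integrable, the random variable
$$Q_0=\sum_{N\ge1}24^{-N}\sum_{\text{chains ending at level }N}\Big\{\exp\Big(\tfrac14\sum_n\zeta_{I_n}\Big)-1\Big\}$$
has finite expectation. The sum in (2.6) is at most $4\log(1+24^NQ_0)$, and (2.6) follows. □

*Proof of Theorem 2.1.* a) We first change time. The paths of $X$ are locally bounded in $H$, so (1.4) and (2.1) show that $\alpha\|X\|_B^p$ is locally integrable. The map $t\mapsto\int_0^t\alpha$ is a homeomorphism of $\mathbb R_{\ge0}$. In this new clock, $\int\sqrt\alpha\,\mathrm dW$ is a cylindrical Wiener process, and the coefficients of (1.3) become $f/\alpha$ and $\sigma/\sqrt\alpha$.

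We may thus assume that $\alpha\equiv1$. The function $\alpha\wedge\gamma$ in (2.2) and (2.3) is then replaced by $\beta=1\wedge(\gamma/\alpha)$, read in the new clock, which is integrable. By (2.1), $X$ is a solution with exponent $q=p$.

Let $\rho=\|x_0\|+1$, and let $T_0$ be a finite random time after which $\|X_t\|\le\rho$. From now on $C$ denotes deterministic constants and $Q$ denotes almost surely finite random constants. Both may change from line to line, but they never depend on the level, the interval, the time or the test vector under consideration.

b) We derive two pathwise energy inequalities. Put $M_t=\int_0^t\sigma(r,X_r)\,\mathrm dW_r$ and $\epsilon_n=nh_n$. Apply Lemma 2.3 with $\Sigma^I=C_\rho^{-1/2}\sigma(\cdot,X)$, first for $w^I=M-M_s$ and then for $w^I=X-X_s$. By (2.6), $\zeta_I\le Qn$ for $I\in\mathscr I_n$.

Let $I=[s,s']\in\mathscr I_n$ with $s\ge T_0$. The first application, together with the Itô formula for $\|M-M_s\|^2$, gives
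$$\sup_I\|M-M_s\|^2\le Q\epsilon_n.\tag{2.7}$$
The second gives
$$\Big|\int_s^t\langle X-X_s,\sigma\,\mathrm dW\rangle\Big|\le Q\epsilon_n^{1/2}\sup_{[s,t]}\|X-X_s\|,\qquad t\in I.$$

Combining (1.4) with the equation tested against $y$, we obtain, simultaneously for all $y\in B$ and $t\in I$,
$$\begin{aligned}\|X_t-y\|^2-\|X_s-y\|^2={}&\int_s^t\big(2\langle f,X-y\rangle+\|\sigma\|_{\mathscr L_2}^2\big)\mathrm dr\\&+2\int_s^t\langle X-X_s,\sigma\,\mathrm dW\rangle+2\langle X_s-y,M_t-M_s\rangle.\end{aligned}$$
In particular, $y$ may depend on the whole path. It follows that
$$\Big|\|X_t-y\|^2-\|X_s-y\|^2-2\int_s^t\langle f,X-y\rangle\,\mathrm dr\Big|\le Q\epsilon_n+Q\epsilon_n^{1/2}\sup_{[s,t]}\|X-y\|.\tag{2.8}$$
By (2.1) and Young's inequality,
$$\langle f,X-y\rangle\le-(2C_\rho)^{-1}\|X\|_B^p+C(1+\|y\|_B^p).$$
Taking the supremum over $t$ in (2.8) and absorbing its last term, we get the first inequality:
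$$\sup_I\|X-y\|^2+\int_I\|X\|_B^p\le C\big(\|X_s-y\|^2+h_n\|y\|_B^p\big)+Q\epsilon_n,\qquad y\in B.\tag{2.9}$$

Now let $y_I=|I|^{-1}\int_IX\in B$ and $a_I=\int_I\|X\|_B^p$. The second inequality is
$$\sup_I\|X-y_I\|^2+h_n\|y_I\|_B^p\le Ca_I+Q\epsilon_n.\tag{2.10}$$
Jensen's inequality handles the term $h_n\|y_I\|_B^p$. Put $d_I=\sup_I\|X-y_I\|$. Since $X-y_I$ has mean zero on $I$, the equation, (2.7) and Hölder's inequality give
$$\begin{aligned}\frac1{|I|}\int_I\|X_t-y_I\|^2\mathrm dt&=\frac1{|I|}\int_I\langle X_t-X_s,X_t-y_I\rangle\,\mathrm dt\\&\le\frac2{|I|}\int_I\|f\|_{B^*}\int_I\|X\|_B+Q\epsilon_n^{1/2}d_I\\&\le C(a_I+h_n)+Q\epsilon_n^{1/2}d_I.\end{aligned}$$
Also $\int_I|\langle f,X-y_I\rangle|\le C(a_I+h_n)$. By (2.8), the oscillation of $\|X-y_I\|^2$ on $I$ is therefore at most $Ca_I+Q\epsilon_n+Q\epsilon_n^{1/2}d_I$. Adding the mean and the oscillation bounds $d_I^2$, and absorbing $d_I$ proves (2.10).

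c) We prove (i). For $T\ge T_0+1$ put
$$s_n=h_n\big(\lfloor T/h_n\rfloor-1\big),\qquad I_n=[s_n,s_{n+1}],\qquad J_n=[s_{n+1},s_{n+1}+h_n].$$
Then $h_n\le T-s_n<2h_n$. Both $I_n$ and $J_n$ belong to $\mathscr I_n$, the intervals $I_n$ form chains, and $T\in J_n$.

Let $A_n=\int_{s_n}^T\|X\|_B^p$. Inequality (2.9) with $y=0$, applied to two intervals of level one, gives $A_1\le Q$. Next apply (2.9) on $J_n$ with $y=y_{I_n}$, and then (2.10) on $I_n$:
$$\|X_T-y_{I_n}\|^2+A_{n+1}\le C(A_n-A_{n+1})+Q\epsilon_n.$$
Here $C$ depends only on $p$ and $C_\rho$. Hence $A_{n+1}\le\frac C{C+1}A_n+Q\epsilon_n$. Choose $\delta\in(0,1)$ with $2^{-\delta}>C/(C+1)$. Iteration gives, uniformly in $T$,
$$A_n\le Q2^{-\delta n},\qquad\|X_T-y_{I_n}\|^2\le Q2^{-\delta n},\qquad\|y_{I_n}\|_B^p\le Q2^{(1-\delta)n}.\tag{2.11}$$

As $T\to\infty$, the vectors $y_{I_1}$ remain bounded in $B$ and tend to $x_0$ in $H$. Since $B$ is reflexive, $x_0\in B$.

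Let $\nu=\delta/2+(1-\delta)/p$ and $\theta_0=\delta/(2\nu)$. Given $\tau\in(0,1]$, take $n\ge1$ with $2^{-\nu n}\le\tau\le2^{-\nu(n-1)}$. Then (2.11) yields $\mathcal K(\tau,X_T)\le Q\tau^{\theta_0}$, and so
$$\mathcal K(\tau,X_T-x_0)\le\min\big\{\|X_T-x_0\|,\ Q\tau^{\theta_0}\big\}.$$
Dominated convergence in the series defining $\|\cdot\|_\theta$ proves (i).

d) Assume (G). We establish a recursion for regularized values of $\Phi$. After adding a constant, $\Phi\ge c\|\cdot\|_B^p$. Extended by $+\infty$ outside $B$, the function $\Phi$ is convex and lower semicontinuous on $H$, because its sublevel sets are weakly compact in $B$. Convexity and the upper bound on $\Phi$ imply
$$\|D\Phi(y)\|_{B^*}\le C(1+\|y\|_B^{p-1}).$$
Define
$$\Phi_n(x)=\min_{y\in B}\big\{\Phi(y)+h_n^{-1}\|x-y\|^2\big\}.$$

We use the following facts from [Br, Théorèmes 3.1 and 3.2]. For every initial value in $H$, the inclusion $-\dot Y\in\partial\Phi(Y)$ has a unique solution that is continuous in $H$ and locally Lipschitz at positive times. It depends nonexpansively on the initial value, and $\Phi(Y)$ is finite and nonincreasing at positive times. In our setting an element of $\partial\Phi(y)$ necessarily equals $D\Phi(y)$.

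For $I=[s,s']\in\mathscr I_n$, let $Y$ be the solution with $Y_s=X_s$. It is adapted. Integrate the inequality $\frac12\frac{\mathrm d}{\mathrm dt}\|Y-y\|^2\le\Phi(y)-\Phi(Y)$ over $I$ and use $|I|\ge h_n/2$. This gives
$$\Phi(Y_{s'})\le\frac1{|I|}\int_I\Phi(Y)\le\Phi_n(X_s).\tag{2.12}$$
In particular, $Y\in L^p(I;B)$ and $D\Phi(Y)\in L^{p/(p-1)}(I;B^*)$.

Suppose now that operators $\Pi_n$ and numbers $\omega_n>0$ satisfy
$$\|\Pi_n\|_{\mathscr L(H,B)}\le C2^{n/4},\qquad\|(\mathrm{Id}-\Pi_n)\sigma(t,X_t)\|_{\mathscr L_2}^2\le C\omega_n\beta(t)\quad\text{for a.e. }t\ge T_0.\tag{2.13}$$
On $I$ define
$$Z=\Pi_n(M-M_s),\qquad w=X-Y-Z.$$
Then $w_s=0$ and
$$\mathrm dw=\big(-D\Phi(X)+D\Phi(Y)+G\big)\mathrm dt+(\mathrm{Id}-\Pi_n)\sigma\,\mathrm dW,$$
and (1.4) applies to $w$. Let $\zeta_I$ now denote the variables given by Lemma 2.3 for $w^I=w$ and $\Sigma^I=(C\omega_n)^{-1/2}(\mathrm{Id}-\Pi_n)\sigma(\cdot,X)$.

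Let $s\ge T_0$, and write $w^*=\sup_I\|w\|$ and $z_I=\sup_I\|Z\|_B$. By (2.7) and (2.13),
$$z_I\le Qn^{1/2}2^{-n/4}.\tag{2.14}$$
Monotonicity of $D\Phi$ gives
$$-\langle D\Phi(X)-D\Phi(Y),w\rangle\le\langle D\Phi(X)-D\Phi(Y),Z\rangle\le Cz_I\big(1+\|X\|_B^p+\|Y\|_B^p\big).$$
Use (2.12) for $Y$, and for $X$ use (2.9) with $y$ the minimizer in $\Phi_n(X_s)$. The integral over $I$ of the right-hand side is then at most $Qz_Ih_n(n+\Phi_n(X_s))$. Therefore (1.4) and (2.5) imply
$$(w^*)^2\le Qz_Ih_n\big(n+\Phi_n(X_s)\big)+2w^*\!\int_I\|G\|+C\omega_nh_n+Cw^*(\omega_nh_n\zeta_I)^{1/2}.$$
Absorbing $w^*$, we find
$$h_{n+1}^{-1}(w^*)^2\le Qz_I\big(n+\Phi_n(X_s)\big)+C\int_I\|G\|^2+C\omega_n(1+\zeta_I).$$

By (2.12), (2.14) and the bound on $D\Phi$, we also have
$$\Phi(Y_{s'}+Z_{s'})\le\Phi_n(X_s)+Qz_I\big(1+\Phi_n(X_s)\big).$$
Take $y=Y_{s'}+Z_{s'}$ in the definition of $\Phi_{n+1}(X_{s'})$. Along the chain from step c), with $E_n=\Phi_n(X_{s_n})$, the last two estimates give
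$$E_{n+1}\le E_n+C\omega_n(1+\zeta_{I_n})+C\int_{I_n}\big(1+\|X\|_B^p\big)+Qz_{I_n}(n+E_n).\tag{2.15}$$

e) We prove (ii). By (2.2), condition (2.13) holds with $\Pi_n=0$ and $\omega_n=1$, and then $z_I=0$. We have $E_1\le\Phi(0)+2\rho^2$. Summing (2.15) and using (2.6) and (2.11), we get
$$E_N\le QN\qquad\text{for all }N\ge1\text{ and }T\ge T_0+1.\tag{2.16}$$
Let $y$ be the minimizer in $E_{N+1}$. Then $\|y\|_B^p\le QN$, and (2.9) on $J_N$ gives $\|X_T-y\|^2\le QNh_N$. Hence
$$\mathcal K(\tau,X_T)\le Q\big((Nh_N)^{1/2}+\tau N^{1/p}\big).$$
Choose $N=\lceil4\log_2(2/\tau)\rceil$. Since $x_0\in B$, this proves (2.4). Convergence in $H_\theta$ follows by dominated convergence, as in step c).

f) We prove (iii). Replace $(\Pi_n,\omega_n)$ by $(\Pi_{\lceil n/j\rceil},\omega_{\lceil n/j\rceil})$ with a large fixed $j$. This preserves monotonicity and summability of $(\omega_n)$, and it makes $\|\Pi_n\|_{\mathscr L(H,B)}\le C2^{n/4}$. By (ii), we may enlarge $T_0$ so that $\|X_t\|_{\theta_1}\le\|x_0\|_{\theta_1}+1$ for $t\ge T_0$. Then (2.3) gives (2.13). The numbers $E_n$ do not depend on the choice of $\Pi_n$, so (2.16) remains available.

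Fix $m$ and put $S_n=\sum_{i=m}^n\zeta_{I_i}$, so that $S_n\le Qn$ by (2.6). Summation by parts gives
$$\sum_{n=m}^N\omega_n\zeta_{I_n}=\sum_{n=m}^{N-1}(\omega_n-\omega_{n+1})S_n+\omega_NS_N\le Q\Big(m\omega_m+\sum_{n>m}\omega_n\Big).$$
Now sum (2.15) from level $m$ onwards, using (2.11), (2.14) and (2.16). For all $N\ge m$ and $T\ge T_0+1$,
$$E_N\le E_m+Qr_m,\qquad r_m=m\omega_m+\sum_{n>m}\omega_n+2^{-\delta m}+\sum_{n\ge m}n^{3/2}2^{-n/4}.$$
Since $(\omega_n)$ is nonincreasing and summable, $r_m\to0$.

Let $y_N$ be the minimizer in $E_N$. Then $\|y_N-X_{s_N}\|^2\le h_NE_N\to0$, so $y_N\to X_T$ in $H$. Lower semicontinuity gives
$$\Phi(X_T)\le E_m+Qr_m\le\Phi(x_0)+h_m^{-1}\|X_{s_m}-x_0\|^2+Qr_m.$$
Thus $X_T\in B$ for every $T\ge T_0+1$. Letting first $T\to\infty$ and then $m\to\infty$, we obtain $\limsup_T\Phi(X_T)\le\Phi(x_0)$. Lower semicontinuity supplies the opposite inequality for the lower limit. Hence $X_T$ is eventually bounded in $B$ and converges weakly there to $x_0$.

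Finally,
$$\limsup_{T\to\infty}\Big\{\tfrac12\Phi(X_T)+\tfrac12\Phi(x_0)-\Phi\big(\tfrac12(X_T+x_0)\big)\Big\}\le0.$$
If $\Phi$ is uniformly convex on bounded sets, this forces $\|X_T-x_0\|_B\to0$. □

**Remark 2.4.** Once Lemma 2.3 has been applied, the proof is pathwise, and the constants involve $x_0$ only through bounds on its norms. Letting these bounds run through the integers shows that (ii) and (iii) hold almost surely on the event that $X$ converges in $H$, with $x_0$ replaced by the random limit. Uniqueness of the root is thus not needed for the upgrade.

We now return to the Robbins–Monro procedure.

**Corollary 2.5.** *Let $p\ge2$ and $R=-D\Phi+G$, with $\Phi$ and $G$ as in* (G). *Let $\|\sigma(t,x)\|_{\mathscr L_2}\le C(1+\|x\|)$, and let $\alpha\in L^2\setminus L^1$ be positive and bounded. Suppose that a solution of* (1.1) *converges almost surely in $H$ to $x_0$, as it does under the hypotheses of* [SZ, Corollary 2.5]. *Then it converges almost surely in $H_\theta$ for every $\theta<1$.*

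*It converges almost surely in $B$ if, in addition, $\Phi$ is uniformly convex on bounded sets and*
$$\|(\mathrm{Id}-\Pi_n)\sigma(t,x)\|_{\mathscr L_2}^2\le C_\rho\,\omega_n\qquad(t\ge0,\ x\in B,\ \|x\|_{\theta_1}\le\rho)\tag{2.17}$$
*for some $\Pi_n$, $\omega_n$ and $\theta_1$ as in* (D).

*Proof.* Take $\gamma=\alpha^2$. Boundedness of $\alpha$ gives $\alpha^2\le C(\alpha\wedge\gamma)$. Hence the noise coefficient $\alpha\sigma$ satisfies (2.2), and (2.17) gives (2.3). For $\|x\|\le\rho$,
$$\langle R(x),x\rangle\le\Phi(0)-\Phi(x)+C\big(1+\|x\|_B^{p/2}\big),$$
which implies coercivity. The growth condition in (2.1) follows from the bound on $D\Phi$ and from $p/2\le p-1$. Theorem 2.1 applies. □

## 3 Examples

In the first two examples, $\Lambda\subseteq\mathbb R^d$ is a bounded domain with $C^\infty$ boundary. The gain $\alpha\in L^2\setminus L^1$ is bounded and locally bounded away from zero. The coefficient $\sigma$ is Lipschitz and of linear growth in the norm of $H$, uniformly in time, and $\mu$ has a finite second moment. For the operators below, existence and uniqueness of $X$ and its convergence in $H$ to the root are proved in [SZ, Section 3]. The only substantive addition to the assumptions there is that $\alpha$ is bounded on the whole half-line.

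Let $e_k$ be the Dirichlet eigenfunctions of $-\Delta$, normalized in $H$, with eigenvalues $\lambda_k$. Let $\Pi_n$ be the orthogonal projection onto the first $2^n$ of them. Elliptic regularity and Weyl's law show that $\|\Pi_n\|_{\mathscr L(H,B)}$ grows at most exponentially. For constant $\sigma$, condition (2.17) with these projections amounts to
$$\sum_k\|\sigma^*e_k\|_K^2\log k<\infty.\tag{3.1}$$

**Example 3.1.** Let $H=L^2(\Lambda)$, $B=W_0^{1,p}(\Lambda)$ and $F\in H$. Take either $p>2$ and $R(u)=\Delta_pu-F$, or $p=2$ and $R(u)=\Delta u+g(u)-F$ with $g$ Lipschitz and nonincreasing. In both cases (G) holds with
$$\Phi(u)=\frac1p\int_\Lambda|\nabla u|^p+\langle F,u\rangle,$$
which is uniformly convex by Clarkson's inequality.

For every $r\in(0,1)$, the Gagliardo–Nirenberg inequality gives (1.2) for $\mathcal Y=W^{r,p}(\Lambda)$ with some $\theta<1$. Thus, with no further condition on the noise,
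$$\|X_t-x_0\|_{W^{r,p}}\to0\quad\text{almost surely, for every }r<1.$$
If $p>d$, convergence holds in $C^\eta(\overline\Lambda)$ for every $\eta<1-d/p$. Under (2.17) it holds in $W_0^{1,p}$, and the residual $R(X_t)$ tends to zero in $B^*$.

Condition (2.17) also covers multiplicative noise. Let $K=\ell^2$ and $\sigma(u)k=b(u)\sum_jk_jq_j$, where $b$ is Lipschitz and $\sum_j\|q_j\|_{C^1(\overline\Lambda)}^2<\infty$. Then
$$\sum_j\|b(u)q_j\|_{W^{1/4,2}}^2\le C\big(1+\|u\|_{W^{1/4,2}}^2\big)\le C\big(1+\|u\|_{1/4}^2\big).$$
Since $W^{1/4,2}$ is the domain of $(-\Delta)^{1/8}$, condition (2.17) holds with $\theta_1=1/4$ and $\omega_n=\lambda_{2^n}^{-1/4}$.

**Example 3.2.** Let $p>2$, $H=W^{-1,2}(\Lambda)$, $B=L^p(\Lambda)$ and $F\in B^*$, and let $R(u)=\Delta(|u|^{p-2}u)-F$. In the duality of this triple, $R=-D\Phi$ with
$$\Phi(u)=\frac1p\int_\Lambda|u|^p+\langle F,u\rangle.$$
Corollary 2.5 gives almost sure convergence in every negative Sobolev space of the scale generated by the Dirichlet Laplacian. Under (2.17) it gives convergence in $L^p(\Lambda)$.

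For $d=1$ this includes space-time white noise. Then $\sigma$ is the embedding of $K=L^2(\Lambda)$ into $H$, and $\|\sigma^*e_k\|_K^2=\lambda_k^{-1}$, so (3.1) holds. The procedure converges in $L^p$ although the noise is not function-valued.

The remaining examples test the hypotheses of Theorem 2.1. In all of them,
$$H=L^2(0,\pi),\qquad B=W_0^{1,2}(0,\pi),\qquad\|x\|_B=\|x'\|,\qquad X_0=x_0=0.$$
The equations are linear and coercive, hence uniquely solvable, and Theorem 1.1 applies with $V=\|\cdot\|^2$.

Put $u_n=e_{2^n}$, so that $\Delta u_n=-4^nu_n$. For $y\in B$ we have $2^{-n}\|\Pi_nx\|_B\le\|x-y\|+2^{-n}\|y\|_B$. Therefore
$$\mathcal K(2^{-n},x)\ge2^{-n}\|\Pi_nx\|_B,\qquad\|x\|_\theta\ge2^{n\theta}|\langle x,u_n\rangle|.\tag{3.2}$$

**Example 3.3.** The summability in (D) cannot be relaxed. Let $(\omega_n)$ be any positive nonincreasing sequence with $\sum_n\omega_n=\infty$. Consider (1.1) with $R=\Delta$, $K=\mathbb R$ and $\alpha(t)=1/(1+t)$. In the clock $s=\log(1+t)$ it reads
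$$\mathrm dX=\Delta X\,\mathrm ds+e^{-s/2}\sigma\,\mathrm dW.$$
For integers $j,n\ge1$, put $\sigma=\sqrt{\omega_n}\,u_n$ on $[j-4^{-n},j-4^{-n-1})$, and put $\sigma=0$ elsewhere. Then (S) and (G) hold, and $\|(\mathrm{Id}-\Pi_n)\sigma\|^2\le\omega_n$.

At $s=j$, the coefficients $\langle X_j,u_n\rangle$ are independent centred Gaussian variables, because they involve disjoint time intervals. Their variances are at least $\frac34e^{-2-j}\omega_n4^{-n}$. Hence
$$\|\Pi_NX_j\|_B^2\ge c_j\sum_{n=1}^N\omega_ng_n^2$$
with $c_j>0$ and independent standard normal $g_n$. The series diverges almost surely, since
$$\boldsymbol E\exp\Big(-\sum_n\omega_ng_n^2\Big)=\prod_n(1+2\omega_n)^{-1/2}=0.$$
Thus, almost surely, $X_j\notin B$ for every $j\ge1$.

For $\omega_n\equiv1$, (3.2) and the law of large numbers give
$$\liminf_{N\to\infty}2^NN^{-1/2}\,\mathcal K(2^{-N},X_j)>0.$$
So the logarithmic factor in (2.4) is optimal when $p=2$. We do not claim that its exponent is optimal for other $p$. The example uses time-dependent noise, and for constant diagonal noise in a linear equation less than (3.1) may suffice; compare [IM].

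**Example 3.4.** Boundedness of the gain cannot be omitted. Take $R=\Delta$ and $K=\ell^2$, with the constant coefficient $\sigma k=\sum_{n\ge1}n^{-2}k_nu_n$. It satisfies (3.1).

Let $a(s)=4^nn^{-2}$ on $[n-4^{-n},n)$ for $n\ge1$, and $a(s)=e^{-s}$ elsewhere. Define $t(s)=\int_0^s\mathrm dr/a(r)$ and $\alpha(t(s))=a(s)$. Then $\alpha$ is locally bounded and locally bounded away from zero. Moreover, $\int\alpha\,\mathrm dt=\infty$ and $\int\alpha^2\mathrm dt=\int a\,\mathrm ds<\infty$.

The variable $\langle X_{t(n)},u_n\rangle$ is Gaussian with variance at least $e^{-2}n^{-6}$. By the Borel–Cantelli lemma, its modulus exceeds $n^{-5}$ for all large $n$. By (3.2), $\|X_{t(n)}\|_\theta\to\infty$ almost surely for every $\theta>0$.

**Example 3.5.** Without (G), no single $\theta>0$ works for all drifts satisfying (S). Fix $\theta$ and choose $\kappa\ge5$ with $2^\theta>e^{\pi/(2\kappa)}$. Take $\alpha\equiv1$ and $K=\mathbb R$. For integers $j\ge0$, put $\sigma(t)=e^{-t}u_0$ on $[j+\frac12,j+1)$, and put $\sigma=0$ elsewhere.

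Starting at each $j$, place consecutive intervals $J_{j,n}$, $n\ge0$, of lengths $\pi/(2\kappa4^n)$. Their total length is less than $1/2$. For $t\in J_{j,n}$ define
$$f(t,x)=\Delta x+3\cdot4^n\langle x,u_{n+1}\rangle u_{n+1}+\kappa4^n\big(\langle x,u_n\rangle u_{n+1}-\langle x,u_{n+1}\rangle u_n\big),$$
and let $f(t,x)=\Delta x$ at all other times. Then
$$\langle f(t,x),x\rangle\le-\tfrac14\|x\|_B^2,\qquad\|f(t,x)\|_{B^*}\le(1+\kappa)\|x\|_B,$$
so (S) and (D) hold with $\gamma(t)=e^{-2t}$.

During $J_{j,n}$, the plane spanned by $u_n$ and $u_{n+1}$ is rotated through a right angle and contracted by the factor $e^{-\pi/(2\kappa)}$. At the beginning of $J_{j,n}$ we therefore have
$$\langle X,u_n\rangle=e^{-n\pi/(2\kappa)}\langle X_j,u_0\rangle.$$
For $j\ge1$ the last factor is a nondegenerate Gaussian variable. By (3.2), $\sup_{j\le t\le j+1}\|X_t\|_\theta=\infty$ almost surely for every $j\ge1$.
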